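# Exact entanglement-assisted capacity region of the bosonic multiple-access channel in the lossy and noisy regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the entanglement-assisted classical capacity region of the bosonic thermal-loss multiple-access channel when the transmissivity is small compared with the background noise, as specified by an explicit inequality. Each sender shares entanglement with the receiver only and obeys a mean photon number constraint. Under the inequality, two-mode squeezed vacuum states achieve the entire region, so neither non-Gaussian sources nor entanglement across channel uses can enlarge it. Previously, their optimality was known only for the total rate. For any number of senders and any positive weights, brightnesses and background noise, the inequality holds once the loss is high enough. It covers the symmetric two-sender microwave example with transmissivity 0.01, brightness 0.01 and 20 noise photons. Some restriction is necessary: near the lossless and noiseless limit, transmitting in bursts beats these states by an arbitrarily large factor.

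## I. Introduction

Pre-shared entanglement gives its largest communication advantage on channels that are both lossy and noisy. For a single sender, this advantage is known exactly. The entanglement-assisted (EA) capacity is a single-letter quantum mutual information [1], and on a thermal-loss channel it is attained by the two-mode squeezed vacuum (TMSV).

Networks are less well understood. The EA capacity region of a multiple-access channel (MAC) was found for two senders by Hsieh, Devetak and Winter [2], and for any number of senders by Shi, Hsieh, Guha, Zhang and Zhuang [3]. Both formulas require an optimization over inputs to arbitrarily many channel uses. Ref. [3] evaluated the TMSV rates of the bosonic thermal-loss MAC, whose lossless version had been treated in Ref. [4]. These rates fell short of the available outer bounds, and the capacity region was left open.

Shi and Zhuang [5] then proved that TMSV states maximize the total rate. For the rate of a proper subset of senders, they found numerically that TMSV states are best among single-use Gaussian inputs, and they left additivity open. Later work obtained achievable rates for phase modulation [6]. Recent Gaussian optimality theorems [7,8] bound output entropies from below. A partial rate, however, also contains with a positive sign the entropy of the output conditioned on the other senders' idlers. Those senders can raise this entropy by departing from TMSV states.

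In this work, we prove that TMSV states maximize every partial rate, at every block length, under the high-loss condition (6) below. This gives the exact capacity region in that regime, for any number of senders. The result is similar in spirit to the exact sum capacity of the classical Gaussian interference channel at weak interference [9], although the method is different.

## II. Results

We first recall the channel and its regularized capacity formula. We then state the theorem, examine its range, and outline the proof. All rates are in nats.

### A. The bosonic thermal-loss MAC

There are $s\ge2$ senders, with weights $\eta_k>0$ that sum to one. The transmissivity is $0<\tau<1$, and we write $\tau_k=\tau\eta_k$. The output mode is

$$
b=\sum_{k=1}^s\sqrt{\tau_k}\,a_k+w, \tag{1}
$$

where $w$ is thermal noise with $[w,w^\dagger]=1-\tau$ and $\langle w^\dagger w\rangle=N_B$. Sender $k$ may send at most $N_k>0$ photons per use, on average over messages and channel uses.

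An *input* for $n$ uses is a product $\bigotimes_k\phi_{A_kA_k'}$ of pure states. Here $A_k$ consists of $n$ modes with at most $nN_k$ photons on average, and the idler $A_k'$ is held by the receiver. For a set $J$ of senders, let

$$
I_J=I(A_J';B\,|\,A'_{J^c}), \tag{2}
$$

where $B$ denotes the $n$ output modes. By the coding theorem of Refs. [2,3], in the energy-constrained form used in Refs. [3–5], the EA capacity region $\mathcal C_E$ is the closure of the union, over all $n$ and all inputs, of the regions $\{\sum_{k\in J}R_k\le I_J/n\ \ \forall J\}$.

### B. Capacity theorem

Let $\bar N=N_B+\sum_k\tau_kN_k$ be the received photon number. For $0\le u\le1$, define

$$
d_J(u)=\sum_{k\in J}\frac{\tau_kN_k(N_k+1)}{N_k+1-u}.
$$

Independent TMSV pairs give $I_J=nF_J$ (Lemma 4), where

$$
F_J=\int_0^1\ln\frac{\bar N+u-d_{J^c}(u)}{\bar N+u-d_{J^c}(u)-d_J(u)}\,du. \tag{3}
$$

We measure the strength of the coupling by

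$$
\kappa_J=\frac1{\bar N}\max_{0\le u\le1}\max\Big\{d_J(u),\frac{d_{J^c}(u)^2}{d_J(u)}\Big\}. \tag{4}
$$

Put $\Lambda=1+1/\bar N$. Let $\ell_J$ and $C_J$ be the maxima over $k\in J$ of

$$
\begin{aligned}
\ell_k&=(2N_k+1)(N_k+1)\big(\sqrt{N_k}+\sqrt{N_k+1}\big)^2\ln(1+1/N_k),\\
C_k&=\big[(2N_k+1)\ln(1+1/N_k)-2\big]^{-1}.
\end{aligned} \tag{5}
$$

Note that $\ell_k>2$ and $C_k>0$.

**Theorem 1 (EA capacity region at high loss).** *Let $J$ be a nonempty proper set of senders such that*

$$
\Lambda^2\,\ell_J\,(2+C_J)\,\kappa_J\le\frac1{250}. \tag{6}
$$

*Then $I_J\le nF_J$ for every $n$ and every input. If (6) holds for all nonempty proper sets $J$, then*

$$
\mathcal C_E=\Big\{(R_1,\dots,R_s)\ge0:\ \sum_{k\in J}R_k\le F_J\ \ \forall J\Big\}, \tag{7}
$$

*and independent TMSV pairs achieve the entire region.*

The proof is given in Appendices A–D. For fixed weights and brightnesses, $\kappa_J$ is at most a constant times $\tau/N_B$. This gives the following consequence.

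**Corollary 2.** *Fix $s$, the weights $\eta_k>0$, the brightnesses $N_k>0$, and a number $N_0>0$. There is $c>0$ such that (7) holds whenever $N_B\ge N_0$ and $\tau\le cN_B$.*

By teleportation and superdense coding, the EA quantum capacity region under the same conditions is one half of (7).

### C. Range of the theorem

#### 1. Examples

Take the symmetric microwave channel in Fig. 8(a) of Ref. [3], with $\tau=0.01$, $N_B=20$, $N_1=N_2=0.01$ and $\eta_1=\eta_2=1/2$. Then $\kappa_J\le2.525\times10^{-4}$, $\ell_J\le5.81$, $C_J\le0.37$ and $\Lambda\le1.05$. The left side of (6) is below $3.84\times10^{-3}$, so the theorem applies. For the noisy channels in Figs. 4(c) and 8(b) of that work, where $\tau=10^{-3}$ and $N_B=10^4$, the left side is below $10^{-5}$.

The other parameter sets in Figs. 4 and 5 of Ref. [3] do not satisfy (6). For them, as for all parameters with $N_B>0$, the total-rate theorem of Ref. [5] implies the weaker bound $I_J\le n(1+\tau/N_B)F_J$ (Appendix A 3).

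#### 2. A condition is necessary

Let $s=2$ and $N_1=N_2=N$, and take the limit $\tau=1$, $N_B=0$. Equation (3) gives $F_{\{1\}}=2g(y)$, where $y(y+1)=\eta_1N(N+1)$ and $g(y)=(y+1)\ln(y+1)-y\ln y$.

Now let both senders transmit in the same fraction $\lambda$ of the channel uses, with brightness $N/\lambda$. As $\eta_1\to0$, the largest rate of sender 1 is multiplied by a factor that tends to $(N/\lambda+1)/(N+1)$. This factor can be arbitrarily large. By continuity, any such gain persists for sufficiently small positive loss and noise.

### D. Outline of the proof

Write $\mathcal X=I_J-nF_J$ for the excess over the TMSV rate. We introduce a quantity $G\ge0$ that measures how far the sources in $J$ are from TMSV states. Let $\kappa$ be of the order of $\kappa_J$.

First, we erase the idlers in $J$ gradually. This shows that $\mathcal X=O(\kappa)G$. It also shows that, if $\mathcal X\ge0$, then $G$ controls the deviation of the other senders as seen by the receiver.

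Second, we weaken the senders in $J$ and strengthen the others at the same rate, while slowly thermalizing the sources in $J$. The leading terms that couple the deviations of the two groups cancel along this deformation. As long as $\mathcal X\ge0$, the excess therefore grows at a rate of order $G$.

Since $G$ cannot increase along the deformation, a positive excess would soon violate the first bound.

## III. Discussion

Under condition (6), we have reduced the regularized EA capacity region of the thermal-loss MAC to the integrals (3). For the two channels on which Ref. [3] evaluates the rate regions of its receivers, any further improvement up to capacity can thus be obtained without changing the TMSV source.

Condition (6) is sufficient, and we have not optimized it. It becomes more restrictive for bright or very unequal senders. At fixed brightness ratios, it also tightens logarithmically as the brightness tends to zero.

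Several questions remain. One is to locate the exact boundary of TMSV optimality. Another is whether Gaussian sources with time sharing are optimal beyond that boundary. Our proof uses the independence of the senders throughout, so it does not address entanglement shared among them.

## Appendix A: Details of formalism

We use a quantum version of the score calculus of Stam and Blachman [10]. Quantum de Bruijn identities were developed in Ref. [11], and the resolution of the logarithm into the metrics below follows Ref. [12].

We work in the Heisenberg picture, with expectation $\mathbb E$, on finitely many modes in a state with finite moments of all orders.

### 1. Scores

For $0<u<1$, define

$$
\langle O,O'\rangle=(1-u)\,\mathbb E[O^\dagger O']+u\,\mathbb E[O'O^\dagger].
$$

For $n$-tuples of operators, we sum over the components. Bounded operators, modulo null vectors, complete to a Hilbert space that contains the mode operators. For a subsystem $C$, let $\Pi_C$ be the orthogonal projection onto the closure of the operators on $C$. The dependence on $u$ is usually suppressed.

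A *variable* $Z$ is an $n$-tuple proportional either to the annihilation operators or to the creation operators of $n$ modes. If these modes belong to $C$, the *score* $L_{Z|C}$ is the tuple in the range of $\Pi_C$ defined componentwise by

$$
\langle L_{Z|C},O\rangle=-\mathbb E\big[[O,Z^\dagger]\big]\big/[Z,Z^\dagger]\qquad(O\text{ on }C).
$$

Let $\lambda_i$ be the eigenvalues of the state of $C$. For annihilation operators, the solution in the eigenbasis is

$$
(L_{Z|C})_{ij}=\frac{\lambda_j-\lambda_i}{(1-u)\lambda_j+u\lambda_i}Z_{ij}. \tag{A1}
$$

For creation operators, take the adjoint and replace $u$ by $1-u$. In particular, $\|L_{Z|C}\|^2=O(1/[u(1-u)])$. The following facts are immediate from the definition and (A1).

- **Normalization.** $\langle L_{Z|C},Z\rangle=-n$. The score is orthogonal to operators on the remaining modes of $C$.
- **Independence.** Centered operators on independent systems are orthogonal. Adjoining to $C$ a system independent of everything under consideration changes neither projections nor scores.
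- **Chain rule.** Let $C\subset C'$. If displacing $Z'$ within $C'$ acts on $C$ as a displacement of $Z$, scaled by a real factor $t$, then $\Pi_CL_{Z'|C'}=tL_{Z|C}$.
- **Thermal modes.** An independent thermal variable $h$ with $N$ photons per mode has score $-h/(N+u)$. The variable $h^\dagger$ has score $-h^\dagger/(N+1-u)$.

### 2. Derivative of the entropy

**Lemma 3.** *Let $C(t)$ consist of fixed modes and of canonically normalized variables $Z^j(t)$, which are continuously differentiable linear combinations of the underlying mode operators. Then $S(C(t))$ is locally Lipschitz, and for almost every $t$,*

$$
\frac{d}{dt}S(C)=-2\,\mathrm{Re}\sum_j\int_0^1\langle L_{Z^j|C},\dot Z^j\rangle\,du. \tag{A2}
$$

**Proof.** By linearity and conjugation, it suffices to treat one annihilation operator $Z$. Split $\dot Z$ into a part acting on $C$ and a part $F$ commuting with $C$. The parts acting on $C$ generate a unitary on $C$. They also contribute nothing to the right side of (A2), because $[\dot Z,Z^\dagger]$ is imaginary. The part $F$ changes the expectation of an operator $O$ on $C$ at the rate $\mathbb E[O,Z^\dagger F-F^\dagger Z]$.

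Let $\omega$ be the state of $C$. It is continuously differentiable in trace norm, since all moments are finite. Put

$$
S_\epsilon=-\mathrm{tr}[(\omega+\epsilon)\ln(\omega+\epsilon)-\epsilon\ln\epsilon].
$$

Then

$$
\dot S_\epsilon=-2\,\mathrm{Re}\,\mathbb E\big[[\ln(\omega+\epsilon),Z^\dagger]F\big]=-2\,\mathrm{Re}\int_0^1\langle L^\epsilon,F\rangle\,du,
$$

where $L^\epsilon$ is (A1) with $\epsilon$ added to the denominator. As $\epsilon\downarrow0$, we have $S_\epsilon\uparrow S$ and $L^\epsilon\to L_{Z|C}$ in norm, with $\|L^\epsilon\|\le\|L_{Z|C}\|$. The last bound is integrable in $u$, locally uniformly in $t$. Integrate over $t$ and apply dominated convergence. ∎

### 3. Inputs, notation and the total rate

Call an input *admissible* if each signal state $\rho_k$ has zero mean, exactly $nN_k$ photons on average, and finite moments of all orders. We may take each idler to be bosonic, since neither $I_J$ nor the norms below depend on the purification.

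It suffices to bound $I_J$ for admissible inputs. Conditioning $\rho_k$ on a large photon number cutoff does not raise its energy. It changes $I_J$ arbitrarily little, by continuity of the entropy at bounded energy, applied to the canonical purifications. Removing the mean preserves $I_J$ and does not raise the energy. Finally, a random Gaussian displacement restores the energy to $nN_k$. It cannot lower $I_J$, because the receiver can read the displacement from the new purification and undo it.

Fix $J$ and put $K=J^c$. Define

$$
P_k=N_k+u,\qquad Q_k=N_k+1-u,\qquad m_k=\frac{u(1-u)}{Q_k}\le1,\qquad c_k=\sqrt{\tau_kN_k(N_k+1)}.
$$

Write $\tau_J=\sum_J\tau_k$, $P_J=\sum_J\tau_kP_k$ and $m_J=\sum_J\tau_km_k$, and likewise for $K$. Abbreviate

$$
d=d_J=\sum_Jc_k^2/Q_k=P_J-m_J,\qquad\mu=d_K=P_K-m_K.
$$

We represent the noise as $w=\sqrt{N_B+1-\tau}\,f+\sqrt{N_B}\,f'^\dagger$, with vacuum modes $f,f'$. This also makes sense for $1\le\tau<N_B+1$, which may occur in Appendix C. The noise variance per mode is

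$$
v=N_B+(1-\tau)u=\bar N+u-P_J-P_K.
$$

The numerator and denominator in (3) are

$$
V=v+P_J+m_K,\qquad V'=v+m_J+m_K.
$$

We also use the output with the senders in $K$ removed,

$$
Y=\sum_{k\in J}\sqrt{\tau_k}\,a_k+w,
$$

which is a variable when $\tau_K\ne1$. If $C$ consists of $Y$ and idlers, then $\Pi_Cw=-vL_{Y|C}$. The same holds with $b$ in place of $Y$. For $0\le x\le1$, put $U_x=v+P_J-xd$ and $V_x=U_x+m_K$. With $\iint$ denoting integration over $(x,u)\in(0,1)^2$, we have

$$
F_J=\iint\frac d{V_x},\qquad F_J^0:=\int_0^1\ln\frac{U_0}{U_1}\,du=\iint\frac d{U_x}. \tag{A3}
$$

**Lemma 4.** *TMSV inputs give $I_J=nF_J$. If $\tau_K\neq1$, every admissible input satisfies $I(A_J';Y)\le nF_J^0$.*

The second statement is the total-rate theorem of Ref. [5]. Integral formulas for Gaussian entropies, of the kind used in the proof, also appear in Ref. [13].

**Proof.** Consider one use with TMSV inputs, and let $z_k$ be the creation operator of idler $k$. The Gram matrix of $b$ and any collection of the $z_k$ has the nonzero entries $\|b\|^2=\bar N+u$, $\|z_k\|^2=Q_k$ and $\langle z_k,b\rangle=c_k$. A pseudo-unitary change of these variables, whose determinant has modulus one, turns the state into a product of thermal states. Since $g(N)=1+\int_0^1\ln(N+u)\,du$, the entropy equals the number of modes plus the integral of the log-determinant of the Gram matrix. Taking Schur complements gives

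$$
S(B|A_K')=1+\int_0^1\ln V\,du,\qquad S(B|A')=1+\int_0^1\ln V'\,du.
$$

Their difference is $F_J$. The same calculation gives $I(A_J';Y)=F_J^0$.

For an admissible input, let $\mathcal N$ be the channel $A_J\to Y$, let $\mathcal N^c$ be a Gaussian complementary channel, and let $\gamma$ be the thermal input with the same energies. The logarithms of $\gamma$, $\mathcal N(\gamma)$ and $\mathcal N^c(\gamma)$ are, on their supports, phase-invariant quadratic forms summed over the uses. Their expectations are therefore the same for $\rho_J$ as for $\gamma$. Hence

$$
nF_J^0-I(A_J';Y)=D(\mathcal N\rho_J\|\mathcal N\gamma)+D(\rho_J\|\gamma)-D(\mathcal N^c\rho_J\|\mathcal N^c\gamma)\ge0
$$

by data processing. ∎

Data processing also gives $I_J\le I(A_J';Y)$. For $\tau<1$ we have $U_x\ge N_B$ and $m_K\le\tau$, so (A3) yields the bound $I_J\le n(1+\tau/N_B)F_J$ quoted in Sec. II C.

### 4. Distance of a source from the TMSV

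Let $L_k=L_{a_k|A_kA_k'}$. The state on $A_kA_k'$ is pure and centered, so (A1) gives $\|L_k\|^2=n/m_k$. Define

$$
\xi_k=a_k+m_kL_k,\qquad\xi_J=\sum_J\sqrt{\tau_k}\,\xi_k,\qquad\xi_K=\sum_K\sqrt{\tau_k}\,\xi_k.
$$

Then $\langle L_k,\xi_k\rangle=0$. The following quantities all vanish for TMSV sources:

$$
\begin{aligned}
\mathcal M_k&=\int_0^1\|(1-\Pi_{A_k'})\xi_k\|^2\,du,\\
\Phi_k(u)&=\|a_k+P_kL_{a_k|A_k}\|^2,\\
\mathcal E_k&=\sum_{i=1}^n\big\|\sqrt{N_k+1}\,a_{k,i}\sqrt{\rho_k}-\sqrt{N_k}\,\sqrt{\rho_k}\,a_{k,i}\big\|_{\rm HS}^2.
\end{aligned}
$$

The quantity announced in Sec. II D is

$$
G=\frac1{\bar N}\sum_{k\in J}\tau_k\mathcal M_k. \tag{A4}
$$

We need one external result, the sharp multimode logarithmic Sobolev inequality of Beigi and Mehrabi [14, Theorems 1 and 15]. It states that, for every $n$ and every $n$-mode state $\rho_k$ of finite energy,

$$
D(\rho_k\|\gamma_{N_k}^{\otimes n})\le\big(\sqrt{N_k}+\sqrt{N_k+1}\big)^2\ln(1+1/N_k)\,\mathcal E_k. \tag{A5}
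$$

Here $\gamma_N$ is the thermal state with $N$ photons, and displaced thermal states attain equality. The one-mode case is due to Beigi and Rahimi-Keshari [15]. See also the closely related entanglement inequality of Adesso [16].

**Lemma 5.** *For an admissible source, with the index $k$ omitted:*

*(a) $\mathcal E\le\frac32(2N+1)\mathcal M$.*

*(b) $\inf_u\Phi(u)\le C\mathcal M$, with $C$ as in (5).*

*(c) Replacing $a$ by $\sqrt x\,a+\sqrt{1-x}\,h$, where $h$ is independent and thermal with $N$ photons per mode, multiplies $\Phi(u)$ and $\mathcal M$ by at most $x$.*

**Proof.** Let $t_{ij}$ be the sum of $|a_{ij}|^2$ over the $n$ modes, in the eigenbasis of $\rho$. Put $\pi=(N+1)\lambda_j$ and $\pi'=N\lambda_i$. Then

$$
\Phi(u)=P^2\|L_{a|A}\|^2-nP=\sum_{ij}\frac{t_{ij}(\pi-\pi')^2}{(1-u)\lambda_j+u\lambda_i},\qquad\mathcal E=\sum_{ij}t_{ij}\big(\sqrt\pi-\sqrt{\pi'}\big)^2.
$$

In the Schmidt basis,

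$$
\|\Pi_{A'}a\|^2=\sum_{ij}\frac{t_{ij}\lambda_i\lambda_j}{(1-u)\lambda_i+u\lambda_j}.
$$

Subtracting this from $\|a\|^2$ shows that $\|(1-\Pi_{A'})a\|^2$ equals $u(1-u)$ times the value of $\|L_{a|A}\|^2$ at $1-u$. Passing from $a$ to $\xi$ subtracts $nm$. Hence

$$
\mathcal M=\int_0^1\frac{u(1-u)}{Q^2}\,\Phi(1-u)\,du. \tag{A6}
$$

This proves (b), because $\int_0^1u(1-u)Q^{-2}du=1/C$.

For (a), substitute $y=uN/Q$ in (A6):

$$
\mathcal M=\sum_{ij}t_{ij}\int_0^1\frac{y(1-y)(\pi-\pi')^2}{(N+y)(y\pi+(1-y)\pi')}\,dy\ge\frac2{3(2N+1)}\sum_{ij}t_{ij}\frac{(\pi-\pi')^2}{\pi+\pi'}.
$$

We used Jensen's inequality for the density $6y(1-y)$, which applies because the reciprocal of the denominator is log-convex. The last sum is at least $\mathcal E$.

For (c), the vector $h+PL_h$ is zero. By the chain rule, the new vector $a+PL_{a|A}$ is therefore $\sqrt x$ times a projection of the old one. Equation (A6) transfers the bound to $\mathcal M$. ∎

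**Lemma 6.** *Let $\Xi_0=Y+U_0L_{Y|Y}$. If $N_B\ge\tau_J$ and $\tau_K\ne1$, then $\|\Xi_0\|^2\le C_J\bar NG$ for every $u$.*

**Proof.** Since $N_B\ge\tau_J$, we can write $Y=\sum_J\sqrt{\tau_k}\,y_k+w'$. Here $y_k=a_k+f_k^\dagger$ with fresh vacuum modes $f_k$, and $w'$ is independent Gaussian noise. The $y_k$ are independent classical variables, namely heterodyne outcomes. By the chain rule,

$$
\Xi_0=\Pi_Y\sum_J\sqrt{\tau_k}\,(a_k+P_kL_{a_k|A_k}).
$$

For a tuple $O$ on $Y$, let $O_k$ be the partial expectation of $O-\mathbb EO$ over everything except $a_k$ and $f_k$. Then $\sum_k\|O_k\|^2\le\|O\|^2$. Each $O_k$ is a function of $y_k$, so its norm does not depend on $u$. Neither does

$$
\langle a_k+P_kL_{a_k|A_k},O_k\rangle=\mathbb E\big[(N_k+1)a_k^\dagger O_k-N_kO_ka_k^\dagger\big].
$$

We may therefore apply Cauchy–Schwarz to this term at any value of $u$. This gives $|\langle\Xi_0,O\rangle|^2\le\|O\|^2\sum_J\tau_k\inf_u\Phi_k(u)$, and Lemma 5(b) finishes the proof. ∎

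## Appendix B: A bound on the excess rate

In this appendix, the input is admissible, $\tau_K\ne1$, and there is a number $\kappa\le1/600$ such that

$$
\max(d,\mu)^2\le\kappa\bar Nd\quad\text{for all }u. \tag{B1}
$$

Since $d(1)+\mu(1)=\sum_k\tau_k(N_k+1)$, it follows that

$$
d,\ \mu,\ \tau_J,\ m_K\le\kappa\bar N,\qquad N_B\ge\tau,\qquad(1-2\kappa)\bar N\le U_x\le V_x\le V\le\Lambda\bar N. \tag{B2}
$$

Note that $V'=V_1$. Recall that $\mathcal X=I_J-nF_J$, and put $\beta'=(1-\Pi_{BA'})\xi_K$.

**Lemma 7.** *Under these assumptions,*

$$
\mathcal X\le6.15\,\kappa\ell_JG. \tag{B3}
$$

*If moreover $\mathcal X\ge0$, then*

$$
\int_0^1\frac{d\,\|\beta'\|^2}{V^2}\,du\le7.5\,\ell_JG. \tag{B4}
$$

The proof bounds a mutual information through Fisher information, in the spirit of Efroimovich's inequality [17].

**Proof.** Put $H=\frac32\ell_JG$.

*Step 1: erasing the idlers.* For $k\in J$, use the canonical purification, whose coefficient matrix in the Fock basis is $\sqrt{\rho_k}$. Let $z_k$ be the creation operators of its idler, which is in the state $\rho_k^T$. Expanding $\mathcal E_k$ gives

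$$
2c_k\langle z_k,\sqrt{\tau_k}\,a_k\rangle=2nc_k^2-\tau_k\mathcal E_k.
$$

Consequently,

$$
\chi:=\xi_J-\sum_J\frac{c_kz_k}{Q_k}\quad\text{satisfies}\quad\|\chi\|^2=\sum_J\frac{\tau_k\mathcal E_k}{Q_k}.
$$

Let $z_k(x)=\sqrt x\,z_k+\sqrt{1-x}\,h_k^\dagger$, where $h_k$ is thermal with $N_k$ photons per mode. Denote the system of these variables by $D_x$, and put $\Pi_x=\Pi_{D_xBA_K'}$. Define

$$
\Delta_k=L_{z_k(x)|D_xY}-L_{z_k(x)|D_x},\qquad p_k=L_{z_k(x)|D_x}+z_k(x)/Q_k.
$$

For $C=D_x$, $D_xY$ or $D_xBA_K'$, the chain rule gives

$$
\Pi_Ch_k^\dagger=-Q_k\sqrt{1-x}\,L_{z_k(x)|C}. \tag{B5}
$$

Lemma 3 then yields

$$
x\,\partial_xS(C)=\sum_J\int_0^1\big(n-Q_k\|L_{z_k(x)|C}\|^2\big)\,du.
$$

At $x=0$, the system $D_x$ is thermal and independent of the outputs. Integrating in $x$, we obtain

$$
\begin{gathered}
I(A_J';Y)=\iint\sum_J\frac{Q_k\|\Delta_k\|^2}x,\qquad I_J=\iint\sum_J\frac{Q_k\|\Pi_x\Delta_k\|^2}x,\\
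D(\rho_k\|\gamma_{N_k}^{\otimes n})=\iint\frac{Q_k\|p_k\|^2}x.
\end{gathered}
$$

Set $\Delta=x^{-1/2}\sum_Jc_k\Delta_k$ and $p=x^{-1/2}\sum_Jc_kp_k$. By Cauchy–Schwarz,

$$
I(A_J';Y)\ge\iint\frac{\|\Delta\|^2}d,\qquad I(A_J';Y)-I_J\ge\iint\frac{\|(1-\Pi_x)\Delta\|^2}d. \tag{B6}
$$

The $p_k$ are mutually orthogonal, and $c_k^2/Q_k\le\tau_k(N_k+1)$. Thus (A5) and Lemma 5(a) give

$$
\iint\|p\|^2\le\bar NH,\qquad\iint\|\chi\|^2\le\bar NH. \tag{B7}
$$

By Lemma 5(c), applied to the idlers, $\|p\|^2$ is nondecreasing in $x$.

*Step 2: identities for the score of $Y$.* Define

$$
T=L_{Y|D_xY},\qquad Z=\sum_J\frac{c_kz_k(x)}{Q_k},\qquad\tilde Y=Y-\sqrt x\,Z,
$$

$$
\Xi_x=\tilde Y+U_xT,\qquad e=\Delta+dT.
$$

At $x=0$, this agrees with the definition of $\Xi_0$ in Lemma 6. Both $T$ and $e$ are orthogonal to operators on $D_x$, and hence to $p$.

We have

$$
Y=\chi+\sum_J\frac{c_kz_k}{Q_k}-\sum_J\sqrt{\tau_k}\,m_kL_k+w.
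$$

Project this identity onto $D_xY$. By (B5), the projection of $z_k$ is $\sqrt x\,z_k(x)+(1-x)Q_k(\Delta_k+p_k)/\sqrt x$. The last two terms project to $-(m_J+v)T$. Rearranging gives

$$
\Xi_x=(1-x)(e+p)+\Pi_{D_xY}\chi. \tag{B8}
$$

Next, $\|Z\|^2=nd$ and $\langle Z,Y\rangle=\sqrt x\,(nd-\|\chi\|^2/2)$. Together with the normalization of the scores, these give

$$
\|\tilde Y\|^2=nU_x+x\|\chi\|^2,\qquad\langle e+p,\tilde Y\rangle=-\tfrac12\|\chi\|^2.
$$

Expanding $\|\Xi_x\|^2\ge0$ and using the first identity, we find

$$
\|T\|^2\ge\frac n{U_x}-\frac{x\|\chi\|^2}{U_x^2}. \tag{B9}
$$

The second identity and (B8) give

$$
\begin{aligned}
2U_x\,\mathrm{Re}\langle e,T\rangle&=2\,\mathrm{Re}\langle e+p,\Xi_x\rangle+\|\chi\|^2\\
&\le(3-2x)\big(\|e\|^2+\|p\|^2\big)+2\|\chi\|^2.
\end{aligned} \tag{B10}
$$

We collect these errors in

$$
\varepsilon=\frac{(3-2x)(\|e\|^2+\|p\|^2)+2\|\chi\|^2}{U_x}+\frac{2xd\,\|\chi\|^2}{U_x^2}.
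$$

*Step 3: the output without interference.* By (B9) and (B10),

$$
\frac{\|\Delta\|^2}d=\frac{\|e\|^2}d-2\,\mathrm{Re}\langle e,T\rangle+d\|T\|^2\ge\frac{\|e\|^2}d+\frac{nd}{U_x}-\varepsilon.
$$

The integral $\mathcal A=\iint\|e\|^2/d$ is finite, by (B6) and $\|T\|^2\le n/v$. Lemma 4 and (B6) now imply $\mathcal A\le\iint\varepsilon$.

Since $\|p\|^2$ is nondecreasing in $x$, Chebyshev's integral inequality gives $\iint(3-2x)\|p\|^2\le2\bar NH$. By (B2) and (B7),

$$
\iint\varepsilon\le\frac{4H+3\kappa\mathcal A}{1-2\kappa}+\frac{\kappa H}{(1-2\kappa)^2}.
$$

For $\kappa\le1/600$, we conclude that

$$
\mathcal A\le\iint\varepsilon\le4.05H. \tag{B11}
$$

*Step 4: the interference.* Let

$$
\nu=m_KT-\sum_K\sqrt{\tau_k}\,m_kL_k.
$$

The chain rule gives $\Pi_x\nu=0$. Independence gives $\|\nu\|^2=m_K^2\|T\|^2+nm_K$ and $\langle\Delta,\nu\rangle=m_K\langle\Delta,T\rangle$. Put $\Gamma=(1-\Pi_x)\Delta+d\nu/V_x$. Then

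$$
\begin{aligned}
\frac{\|(1-\Pi_x)\Delta\|^2-\|\Gamma\|^2}d
&=-\frac{2m_K}{V_x}\mathrm{Re}\langle e,T\rangle+\frac{dm_K}{V_x^2}\big[(2V_x-m_K)\|T\|^2-n\big]\\
&\ge\frac{nd}{U_x}-\frac{nd}{V_x}-\frac{m_K}{V_x}\,\varepsilon,
\end{aligned}
$$

again by (B9) and (B10). Integrate, and use (A3), (B6), (B11) and Lemma 4:

$$
\mathcal X+\iint\frac{\|\Gamma\|^2}d\le\frac\kappa{1-2\kappa}\iint\varepsilon\le4.1\,\kappa H. \tag{B12}
$$

This proves (B3).

Finally, $b-\sqrt x\,Z$ lies in the range of $\Pi_x$, so

$$
\Gamma=(1-\Pi_x)\Big[e-\frac d{V_x}(\Xi_x+\xi_K)\Big].
$$

The system $D_x$ is obtained from $A_J'$ and independent modes, so $\|(1-\Pi_x)\xi_K\|\ge\|\beta'\|$. From (B7), (B8) and (B11), we also have $\iint d\,\|\Xi_x\|^2/V_x^2\le4.1\kappa H$. If $\mathcal X\ge0$, the triangle inequality with (B11) and (B12) therefore gives

$$
\Big(\int_0^1\frac{d\,\|\beta'\|^2}{V^2}\,du\Big)^{1/2}\le\big(\sqrt{4.05}+2\sqrt{4.1\kappa}\big)\sqrt H\le\sqrt{5H}.
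$$

This is (B4). ∎

## Appendix C: Deformation of the channel

Fix $0<r<1$. Keep $\bar N$ constant by adjusting $N_B$, and set

$$
\tau_k(t)=e^{-(1-r)t}\tau_k\quad(k\in J),\qquad\tau_k(t)=e^t\tau_k\quad(k\in K). \tag{C1}
$$

For each $k\in J$, take $n$ fresh TMSV pairs of brightness $N_k$, with signal $h_k$. With $\cos^2\theta=e^{-rt}$, put

$$
a_k(t)=a_k\cos\theta+h_k\sin\theta,\qquad o_k(t)=-a_k\sin\theta+h_k\cos\theta. \tag{C2}
$$

The new signal is $a_k(t)$. The new idler consists of the old idler, the fresh idlers and $o_k(t)$. The input remains admissible. We consider an interval of times on which $N_B\ge\tau$, and evaluate all quantities at the current time.

Write $\Pi=\Pi_{BA_K'}$ and $\Pi'=\Pi_{BA'}$, and let $L$ and $L'$ be the scores of $b$ in these two systems. Define

$$
\alpha=(1-\Pi')\xi_J,\qquad\beta=(1-\Pi)\xi_K,\qquad\beta'=(1-\Pi')\xi_K,
$$

$$
\zeta_k=(\Pi'-\Pi_{A'})\xi_k,\qquad q=(1-r)d-\mu.
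$$

**Lemma 8.** *The excess $\mathcal X(t)$ is continuous, and locally Lipschitz for $t>0$. For almost every $t$,*

$$
\begin{aligned}
\dot{\mathcal X}=\int_0^1\Big[&\frac{(V-\mu)\|\Pi\Xi_0\|^2+(V+\mu)\|\beta\|^2+2\mu\,\mathrm{Re}\langle\Xi_0,\beta\rangle}{V^2}\\
&+\frac{\|\alpha\|^2-\|\beta'\|^2}{V'}+\frac{q\,\|\alpha+\beta'\|^2}{V'^2}+r\sum_J\frac{\|\zeta_k\|^2}{m_k}\Big]du.
\end{aligned} \tag{C3}
$$

**Proof.** We apply Lemma 3 to $I_J=S(B|A_K')-S(B|A')$. Using $\theta$ as the parameter gives continuity at $t=0$. Formula (A2) is linear in the velocities, so the motions can be treated separately. We omit the integral over $u$ while doing so.

*Changing a transmissivity.* At fixed $\bar N$, a unit increase of $\ln\tau_k$ changes $v$ at the rate $-\tau_kP_k$. Its contribution to the derivative of $S(B|A_K')$ is

$$
-\mathrm{Re}\langle L,\sqrt{\tau_k}\,a_k\rangle-\tau_kP_k\|L\|^2. \tag{C4}
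$$

By the chain rule, the sum of (C4) over $J$ is $-\mathrm{Re}\langle L,\Xi_0\rangle$. The sum over $K$ is $-\mathrm{Re}\langle L,\xi_K\rangle-\mu\|L\|^2$. For $S(B|A')$, the corresponding sums are $-\mathrm{Re}\langle L',\xi_J\rangle-d\|L'\|^2$ and $-\mathrm{Re}\langle L',\xi_K\rangle-\mu\|L'\|^2$.

*Thermalizing a source.* In this motion, $\dot b=\dot\theta\sqrt{\tau_k}\,o_k$ and $\dot o_k=-\dot\theta a_k$, with $2\dot\theta=r\cot\theta$. We have

$$
o_k\cos\theta=h_k-a_k\sin\theta,\qquad\Pi h_k=-P_k\sqrt{\tau_k}\sin\theta\,L.
$$

The contribution to $S(B|A_K')$ is therefore $-r$ times (C4).

For $S(B|A')$, the score $L'$ is orthogonal to $o_k$. The contribution is thus $2\dot\theta\,\mathrm{Re}\langle(\Pi'-\Pi_{A'})L_{o_k},a_k\rangle$, where $L_{o_k}$ is the score in the full system. For the fresh TMSV pairs, $\mathcal M=0$. This means that $h_k+m_kL_{h_k}$, also formed in the full system, lies in the range of $\Pi_{A'}$. By (C2), this vector equals

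$$
\xi_k\sin\theta+(o_k+m_kL_{o_k})\cos\theta.
$$

Hence $(\Pi'-\Pi_{A'})L_{o_k}=-\zeta_k\tan\theta/m_k$. Also, $(\Pi'-\Pi_{A'})a_k=\zeta_k-m_k\sqrt{\tau_k}\,L'$. The contribution is therefore

$$
r\,\mathrm{Re}\langle L',\sqrt{\tau_k}\,\xi_k\rangle-r\|\zeta_k\|^2/m_k.
$$

Adding all contributions gives

$$
\begin{aligned}
\frac d{dt}S(B|A_K')&=\int_0^1\big[\mathrm{Re}\langle L,\Xi_0-\xi_K\rangle-\mu\|L\|^2\big]du,\\
\frac d{dt}S(B|A')&=\int_0^1\Big[\mathrm{Re}\langle L',\xi_J-\xi_K\rangle+q\|L'\|^2-r\sum_J\frac{\|\zeta_k\|^2}{m_k}\Big]du.
\end{aligned} \tag{C5}
$$

*Evaluating the inner products.* Put

$$
\Sigma'=\xi_J+\xi_K-b=\sum_k\sqrt{\tau_k}\,m_kL_k-w.
$$

Then $\Pi'\Sigma'=V'L'$, $(1-\Pi')\Sigma'=\alpha+\beta'$ and $\|\Sigma'\|^2=nV'$. Moreover, $\Sigma'$ is orthogonal to $\xi_J$ and $\xi_K$. It follows that

$$
V'^2\|L'\|^2=nV'-\|\alpha+\beta'\|^2,\qquad V'\,\mathrm{Re}\langle L',\xi_J-\xi_K\rangle=\|\beta'\|^2-\|\alpha\|^2.
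$$

Similarly, put

$$
\Sigma=\Xi_0+\xi_K-b=U_0L_{Y|Y}+\sum_K\sqrt{\tau_k}\,m_kL_k.
$$

Then $\Pi\Sigma=VL$, $\|\Sigma\|^2=nV+\|\Xi_0\|^2$, $\langle\Sigma,\Xi_0\rangle=\|\Xi_0\|^2$ and $\langle\Sigma,\xi_K\rangle=0$. It follows that

$$
\begin{aligned}
V^2\|L\|^2&=nV+\|\Pi\Xi_0\|^2-\|\beta\|^2-2\,\mathrm{Re}\langle\Xi_0,\beta\rangle,\\
V\,\mathrm{Re}\langle L,\Xi_0-\xi_K\rangle&=\|\Pi\Xi_0\|^2+\|\beta\|^2.
\end{aligned}
$$

Insert these four identities into (C5), and subtract

$$
n\dot F_J=-n\int_0^1\Big(\frac\mu V+\frac q{V'}\Big)du.
$$

The terms proportional to $n$ cancel, leaving (C3). ∎

## Appendix D: Proof of Theorem 1

Assume (6), and suppose that an admissible input has $\mathcal X(0)>0$. Put $\kappa=\frac53\kappa_J$. Then

$$
\kappa\Lambda^2\ell_J(2+C_J)\le\frac1{150},\qquad\kappa\le\frac1{600}. \tag{D1}
$$

Run the deformation of Appendix C with $r=4\kappa$ for $0\le t\le1/6$. Along it, $d$ decreases and $\mu^2/d$ grows by a factor of at most $e^{3t}<5/3$. Thus (B1) and (B2) hold throughout. The condition $\tau_K\ne1$ fails at no more than one time, which we disregard.

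We claim that, for almost every $t$ with $\mathcal X(t)\ge0$,

$$
\dot{\mathcal X}\ge\frac G{6\Lambda}. \tag{D2}
$$

Put $\delta=1/(4\Lambda C_J)$. In (C3), drop the term containing $\|\Pi\Xi_0\|^2$, and use

$$
2\mu|\langle\Xi_0,\beta\rangle|\le\delta V\|\Xi_0\|^2+\frac{\mu^2\|\beta\|^2}{\delta V},\qquad2|q\langle\alpha,\beta'\rangle|\le\frac{V'\|\alpha\|^2}4+\frac{4q^2\|\beta'\|^2}{V'}.
$$

By (B2) and (D1), $\mu^2\le\delta V^2$. The coefficient of $\|\beta\|^2$ therefore stays nonnegative, and we may replace $\|\beta\|$ by the smaller $\|\beta'\|$. The leading terms in the coefficient of $\|\beta'\|^2$ then cancel:

$$
\frac{V+\mu}{V^2}-\frac1{V'}+\frac q{V'^2}=\frac{d^2}{VV'^2}-\frac{\mu d(V+V')}{V^2V'^2}-\frac{rd}{V'^2}.
$$

Since $q/V'\ge-0.002$ and $m_k\le1$, the integrand of (C3) is at least

$$
\Big[\frac{0.748\|\alpha\|^2}{V'}+r\sum_J\|\zeta_k\|^2\Big]-\frac{\delta\|\Xi_0\|^2}V-\Big[\frac{4q^2+2\mu d+\mu^2/\delta}{V'^3}+\frac{rd}{V'^2}\Big]\|\beta'\|^2. \tag{D3}
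$$

We bound its three parts in turn.

*First part.* Let $\zeta=\sum_J\sqrt{\tau_k}\,\zeta_k$. Then

$$
r\sum_J\|\zeta_k\|^2\ge\frac{r\|\zeta\|^2}{\tau_J}\ge\frac{4\|\zeta\|^2}{\bar N}.
$$

Cauchy–Schwarz gives $0.748\|\alpha\|^2+4\|\zeta\|^2\ge0.63\|\alpha+\zeta\|^2$. By independence,

$$
\|\alpha+\zeta\|^2=\sum_J\tau_k\|(1-\Pi_{A_k'})\xi_k\|^2.
$$

The first part therefore integrates to at least $0.63\,G/\Lambda$.

*Second part.* By Lemma 6 and (B2), the integral of $\delta\|\Xi_0\|^2/V$ is at most $0.251\,G/\Lambda$.

*Third part.* We have $4q^2+2\mu d\le4\max(d,\mu)^2$. Indeed, the left side is convex in the smaller of $d$ and $\mu$, and the inequality holds when that number is zero or equals the larger one. By (B1) and (B2), the last bracket in (D3) is at most

$$
\Big[\frac{4\kappa(1+\Lambda C_J)}{1-2\kappa}+4\kappa\Big]\frac d{V'^2}\le4.03\,\kappa\Lambda(2+C_J)\frac d{V^2}.
$$

Since $\mathcal X\ge0$, we may apply (B4). Together with (D1), it bounds the integral of the third part by $0.202\,G/\Lambda$.

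As $0.63-0.251-0.202>1/6$, this proves (D2).

It follows that $\mathcal X$ stays positive on $[0,1/6]$. The function $G(t)$ is nonincreasing, by (C1) and Lemma 5(c). Integrating (D2) therefore gives

$$
\mathcal X(t)\ge\mathcal X(0)+\frac{t\,G(t)}{6\Lambda}.
$$

On the other hand, (B3) and (D1) give

$$
\mathcal X(t)\le6.15\,\kappa\ell_JG(t)\le\frac{G(t)}{48\Lambda}.
$$

For $1/8\le t\le1/6$, these two bounds contradict $\mathcal X(0)>0$. Hence $I_J\le nF_J$ for all admissible inputs, and so for all inputs by Appendix A 3.

When $J$ contains all senders, $Y=b$ and $F_J^0=F_J$, so Lemma 4 gives the same bound without any condition. If (6) holds for every nonempty proper $J$, every region in the regularized formula is therefore contained in (7). By Lemma 4, independent TMSV pairs attain all the bounds simultaneously. ∎
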